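# The Minimax Error of Learning Small Cuts on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

I study the problem of classifying the vertices of a known weighted graph from the labels of $m$ random vertices, when the target labeling has cut size at most $c$. I determine the least number of mistakes that any learner can guarantee, for every graph and every number of classes, up to absolute constant factors in $c$, in $m$, and in the answer. It is the larger of two quantities. The first is the number of vertices that a fixed cut of size $c$ can separate from the random training set. The second is the size of the largest vertex set containing a code, made of small cuts, with one bit per expected training vertex in that set. The first quantity alone gives the answer up to a factor $O(\log m)$ in $c$, and this factor is necessary in general. On planar graphs, and on graphs excluding any fixed minor, the factor is constant and a polynomial-time learner attains the bound up to an additive error rate $O(1/m)$.

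## 1. Introduction

Many learning problems come with a graph whose edges join objects likely to belong to the same class. A few vertices are labeled, and the rest must be classified. The simplest way to express trust in the graph is to assume that the true labeling has a small *cut*, meaning that the edges between different classes have small total weight. This assumption underlies the mincut algorithm (Blum & Chawla, 2001) and its successors (Joachims, 2003; Blum et al., 2004). How much is it worth on a given graph?

Hanneke (2006) bounded the prediction error of any labeling in terms of its training error and cut size, by counting the labelings with small cuts. He asked which other properties of the graph would give tighter bounds and explain the performance of this learning bias. The counting estimates have since been sharpened (Gupta et al., 2022; Cong & Xu, 2026), and counting can be replaced by VC dimension (Kleinberg et al., 2004; Blum et al., 2004). However, all bounds of this kind must hold for the worst labeling consistent with the data. They can be vacuous on graphs where a good learner needs only a constant number of labels.

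Optimality is known in some neighboring settings. For selecting the training vertices, a problem studied by Guillory and Bilmes (2009), it is known up to constants on trees (Cesa-Bianchi et al., 2010). For online prediction it is known up to logarithmic factors, in terms of the cut size of a random spanning tree (Cesa-Bianchi et al., 2013). The transductive lower bounds of Tolstikhin and Lopez-Paz (2016) let the adversary choose the population, so they do not describe a given graph.

The closest general result is that of Benedek and Itai (1991). For a fixed distribution, they place the sample size needed for error rate $\epsilon$ between the orders $\log N(2\epsilon)$ and $\epsilon^{-1}\log N(\epsilon/2)$, where $N$ is the covering number. Already on a long path, neither expression has the correct order $c/\epsilon$.

In this paper I show that there are only two obstacles to learning a small cut. A cheap cut may break off many pieces that receive no training vertex. Alternatively, some vertex set may contain more well-separated small cuts than its training vertices can distinguish. Each obstacle gives a lower bound by a standard argument. The main result is that, when neither is present, learning is possible. To my knowledge, this is the first constant-factor characterization of the minimax error for this problem on all graphs.

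Section 2 defines the minimax error. Section 3 describes the two obstacles and proves the lower bound. Section 4 gives the matching upper bound, a more explicit version involving only graph partitions, and examples. The longer proofs are in the appendices.

## 2. Minimax Vertex Classification

Let $G=(V,E)$ be an undirected graph with $n$ vertices and edge weights $w_{uv}\ge0$. There are $k\ge2$ classes.

**Definition 1.** *The* cut size *of a function $h$ on $V$ is*
$$c(h)=\sum_{\{u,v\}\in E}w_{uv}\,I[h(u)\ne h(v)].$$
*For $c\ge0$, let $\mathcal H_c$ be the set of labelings $h:V\to\{1,\dots,k\}$ with $c(h)\le c$.*

I identify a subset of $V$ with its indicator, and hence with a labeling that uses two of the classes. A partition of $V$ is identified with the function sending each vertex to its part. Cut sizes are always measured in the whole graph.

The learner knows $G$, $k$ and $c$. It sees a target $f\in\mathcal H_c$ on a uniformly random set of $m$ *training* vertices, where $1\le m\le n$. It may use randomness and may output any labeling. A *mistake* is a vertex where the output differs from $f$. Since training labels can be copied, dividing the number of mistakes by $n-m$ gives the prediction error of Hanneke (2006).

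**Definition 2.** *The* minimax error *$\mathcal E(c,m)$ is the least integer $x$ for which some learner, for every $f\in\mathcal H_c$, makes at most $x$ mistakes with probability at least $9/10$.*

The choice of $9/10$ is unimportant. Given $O(\log(1/\delta))$ independent runs, select an output within distance $2x$ of more than half of the outputs. With probability $1-\delta$, it makes at most $3x$ mistakes.

For $\beta\in(0,1]$, let $S_\beta$ denote a random set containing each vertex independently with probability $\beta$. The letter $C$ denotes an absolute constant, which may differ between statements. I have not tried to make the constants small.

## 3. Two Obstacles to Learning a Small Cut

Say that a set $S$ *misses* a part of a partition if it contains no vertex of that part.

**Definition 3.** *Let $\mathrm{Frag}(c,\beta)$ be the largest integer $x$ for which some partition of cut size at most $c$ has the following property: with probability at least $1/2$, the parts missed by $S_\beta$ contain at least $x$ vertices in total.*

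The partition is fixed before the sample is drawn.

**Definition 4.** *Let $\mathrm{Code}(c,\beta)$ be the largest size of a set $U\subseteq V$ for which there is a family of at least $2^{\beta|U|}$ subsets of $U$, each of cut size at most $c$, any two of which differ on at least $|U|/4$ vertices. Define*
$$\Phi(c,\beta)=\max\{\mathrm{Frag}(c,\beta),\ \mathrm{Code}(c,\beta)\}.$$

I call the members of such a family *codewords*. All three quantities are taken to be zero for $\beta>1$. They are nondecreasing in $c$, nonincreasing in $\beta$, and independent of $k$.

The following lower bound uses the classical methods of Assouad and Fano (see Yu, 1997).

**Lemma 1.** $\mathcal E(c,m)\ge\frac18\Phi(c,8m/n)$.

*Proof.* Let $\beta=8m/n$, and assume $\beta\le1$.

Take a partition attaining $x=\mathrm{Frag}(c,\beta)$. By Chebyshev's inequality, $\Pr\{|S_\beta|<m\}\le8/49<1/6$. When $|S_\beta|\ge m$, the training set can be drawn as a subset of $S_\beta$. So with probability at least $1/3$, the training set misses parts of total size at least $x$.

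Label the parts by independent fair bits, which gives a target in $\mathcal H_c$. Flipping all missed parts preserves both the distribution of the target and the learner's input. Each vertex in a missed part is a mistake for at least one of these two targets. Hence the learner makes at least $x/2$ mistakes with probability at least $1/6$.

Now take a nonempty $U$ and a family $\mathcal C$ attaining $\mathrm{Code}(c,\beta)$, and draw the target uniformly from $\mathcal C$. With probability at least $3/4$, the number $s$ of training vertices in $U$ is less than $\beta|U|/2$. In that case $|\mathcal C|\ge\max\{2,2^{2s}\}\ge2^{s+1}$.

Once the training set and the learner's randomness are fixed, there are at most $2^s$ possible outputs. Each is at distance less than $|U|/8$ from at most one codeword. Thus the learner makes at least $|U|/8$ mistakes with probability at least $3/8$. □

## 4. Matching Cut Bounds

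The main result is that Lemma 1 is tight on every graph.

**Theorem 1.** *(Implicit) There is an absolute constant $C$ such that, for every weighted $n$-vertex graph, every $k\ge2$, every $c\ge0$, and every $1\le m\le n$,*
$$\frac18\,\Phi\!\left(c,\frac{8m}{n}\right)\ \le\ \mathcal E(c,m)\ \le\ \Phi\!\left(Cc,\frac{m}{Cn}\right).$$

In particular, the number of classes affects the minimax error only through absolute constants.

The upper bound comes from an analysis of posterior sampling, also known as the Gibbs algorithm (Haussler et al., 1994). The following lemma is proved in Appendix A.

**Lemma 2.** *Let $C_0=2\cdot10^7$ and $0<\beta\le1/3000$. Let $\pi$ be any distribution on $\mathcal H_c$. Draw $f\sim\pi$ and $S=S_{3000\beta}$ independently, and then draw $f'$ from $\pi$ conditioned on agreeing with $f$ on $S$. With probability at least $19/20$, the labelings $f$ and $f'$ differ on at most $\Phi(C_0c,\beta/C_0)$ vertices.*

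The difficulty is that mistakes can be spread thinly, with each vertex wrong only with some small probability $p$. A code requires constant uncertainty throughout a set. Taking the parity of about $1/p$ independent targets produces constant uncertainty, but multiplies the cut size by $1/p$. The proof recovers this loss by keeping the parity only inside the set where $f$ and $f'$ differ. That set has a small cut, and it contains any given edge with probability at most $p$. A further argument handles vertices whose mistakes are caused by rare training sets, and this is where $\mathrm{Frag}$ enters.

*Proof of Theorem 1.* Let $\beta=m/(60000n)$. For a given prior $\pi$, consider the following learner.

1. Draw $N\sim\mathrm{Binomial}(n,3000\beta)$. If $N>m$, output any labeling.
2. Otherwise, choose a uniformly random set $S$ of $N$ training vertices.
3. Output a sample from $\pi$ conditioned on the observed labels of $S$.

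Markov's inequality gives $\Pr\{N>m\}\le1/20$. Outside this event, the learner simulates the experiment of Lemma 2. So for $f\sim\pi$, it exceeds $\Phi(C_0c,\beta/C_0)$ mistakes with probability at most $1/10$.

This holds for every $\pi$, and there are finitely many targets and deterministic learners. By von Neumann's minimax theorem, a single randomized learner has the same guarantee for every $f\in\mathcal H_c$. The lower bound is Lemma 1. □

The quantity $\mathrm{Code}$ is harder to visualize than $\mathrm{Frag}$. The next theorem removes it, at a cost that will turn out to be unavoidable.

**Theorem 2.** *(Explicit) Let $t$ be the least integer such that $G$ has no $K_t$ minor, and let*
$$\gamma=\min\{\ln(2m),\ \ln(2n/m),\ t^3\}.$$
*Under the conditions of Theorem 1,*
$$\frac18\,\mathrm{Frag}\!\left(c,\frac{8m}{n}\right)\ \le\ \mathcal E(c,m)\ \le\ 256\,\mathrm{Frag}\!\left(C\gamma c,\frac{m}{Cn}\right).$$

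The proof uses one more lemma, established in Appendix B.

**Lemma 3.** *For $\beta\in(0,1]$ and $\gamma'=\min\{\ln(2+\beta n),\ln(2/\beta),t^3\}$,*
$$\mathrm{Code}(c,\beta)\le256\,\mathrm{Frag}(C\gamma'c,\beta/16).$$

*Proof of Theorem 2.* Apply Lemma 3 to the upper bound of Theorem 1. For $\beta=m/(Cn)$ we have $\gamma'=O(\gamma)$, and monotonicity of $\mathrm{Frag}$ gives the result. □

The learner in Theorem 1 uses the value of $c$. Validation removes this requirement.

**Corollary 1.** *There is a learner, using two independent training sets of size $m$, that for every target $f$ makes at most $400\max\{\mathcal E(c(f),m),\,n/m\}$ mistakes with probability at least $0.87$.*

*Proof.* For $j\ge0$, take the largest class $\mathcal H_c$ with $\mathcal E(c,m)\le2^jn/m$, if there is one. Let $h_j$ be the output of its optimal learner on the first training set. Return $h_j$ for the least $j$ such that it makes at most $50\cdot2^j$ mistakes on the second set.

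Let $i\ge0$ be least with $\mathcal E(c(f),m)\le2^in/m$. By Markov's inequality, $h_i$ passes the test with probability at least $0.88$. By Chebyshev's inequality, an $h_j$ with $j\le i$ and more than $200\cdot2^in/m$ mistakes passes with probability at most $2^{-i}/100$. A union bound over these $i+1$ indices finishes the proof. □

When a minor is excluded, the learner can also be made efficient. It is a nearest neighbor rule with randomly chosen edge lengths, described in Appendix C.

**Corollary 2.** *There is a randomized polynomial-time learner that, on every graph with no $K_t$ minor and for every $f\in\mathcal H_c$, makes at most*
$$C\left(\mathrm{Frag}\!\left(Ct^3c,\frac{m}{Cn}\right)+\frac nm\right)$$
*mistakes with probability at least $9/10$.*

Three examples show what the theorems distinguish.

**The hypercube: codes are needed.** Let $G$ be the unweighted hypercube of dimension $D=2^{8m}$, and let $c=n/2$. The $D$ coordinate halfcubes have cut size $c$ and pairwise distance $n/2$. Thus $\mathrm{Code}(c,8m/n)=n$, and $\mathcal E(c,m)\ge n/8$.

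On the other hand, $c(A)\ge|A|\log_2(n/|A|)$ for every nonempty set $A$ (Harper, 1964). Fix $m'>1$ and a partition of cut size at most $\lambda c$. Its parts of size at most $n/\sqrt{m'}$ contain at most $2\lambda n/\log_2m'$ vertices. The set $S_{m'/n}$ misses some larger part with probability at most $\sqrt{m'}e^{-\sqrt{m'}}<1/2$. Therefore
$$\mathrm{Frag}(\lambda c,m'/n)\le 2\lambda n/\log_2m'.$$
Taking $m'=m/C$ shows that $\ln(2m)$ in Theorem 2 cannot be replaced by any function that is $o(\log m)$.

**Many components: fragmentation is needed.** Let $G$ have $n/s$ components of size $s$, and let $c=0$. Codewords are unions of components, so $\mathrm{Code}(0,\beta)=0$ whenever $\beta s>1$. Yet for fixed $s$ and fixed $m/n<1/8$, a positive fraction of the components is missed, and the minimax error is $\Omega(n)$.

**Expanders: uniform bounds are far from minimax.** Suppose $G$ is unweighted, has maximum degree $\Delta$, and satisfies $c(A)\ge\eta\min\{|A|,n-|A|\}$ for all $A$. Let $\beta n>2$.

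In a partition of cut size at most $c$, the parts of size at most $n/2$ contain at most $2c/\eta$ vertices. A larger part is missed with probability less than $1/2$. A code on more than $8c/\eta$ vertices has exactly two codewords, one of them larger than $n/2$, which is incompatible with $\beta n>2$. So $\Phi(c,\beta)\le8c/\eta$, and a constant number of labels suffices for $O(c/\eta)$ mistakes.

In contrast, for a constant target, the two-class labeling that is correct only on the training vertices has cut size at most $\Delta m$. Every bound that holds for all consistent labelings in $\mathcal H_c$ is therefore vacuous while $m\le c/\Delta$.

## 5. Discussion and Open Problems

Theorem 1 identifies what should be counted when analyzing the bias toward small cuts. Only labelings that are far apart and confined to a common set $U$ matter, and the logarithm of their number should be compared with the number of training vertices in $U$. Whatever this count overlooks is accounted for by pieces that receive no training vertex.

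The result has two limitations. First, constants appear inside the arguments of $\Phi$, so near a sharp transition the theorem locates the transition only up to constant factors in $c$ and $m$. Second, the learner for general graphs comes from the minimax theorem and is not efficient. I do not know whether a polynomial-time learner can match it up to constants on all graphs.

In the hypercube example, $n$ is doubly exponential in $m$. It would be interesting to know how large the factor $\gamma$ must be when $n$ is polynomial in $m$. This amounts to asking how many well-separated sparse cuts a graph can have when its small sets expand. It is also natural to ask for a constant-factor formula when the learner chooses its training vertices adaptively.

## A. Proof of Lemma 2

I first prove two auxiliary lemmas. I will use the usual *knapsack rounding*. Suppose items have nonnegative costs and values $y_i$, and fractions $a_i\in[0,1]$ of them have total cost at most $c$. Then some subset of the items has cost at most $c$ and value at least $\sum_ia_iy_i-\max_iy_i$. This follows by taking items in decreasing order of value per unit cost.

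Let $0<\beta\le1/3000$ and $S=S_{3000\beta}$. Let $d$ be a pseudometric on $V$ with
$$\sum_{\{u,v\}\in E}w_{uv}d(u,v)\le c,$$
and write $B(v,r)$ for its closed balls. For each $v$, let $X_v\in[0,1]$ be a function of $S$ such that
$$X_v\le2d(v,u)\quad\text{for all }u\in S.\tag{1}$$

Put $p(v)=\mathbb EX_v$. If $p(v)>0$, choose $r(v)\in(0,1/16]$ to maximize $r\sqrt{\Pr\{X_v\ge16r\}}$, and let $q(v)=\Pr\{X_v\ge16r(v)\}$. Then
$$p(v)\le\int_0^\infty\min\left\{1,\frac{(16r(v))^2q(v)}{x^2}\right\}dx=32\,r(v)\sqrt{q(v)}.\tag{2}$$
Call such a vertex *crowded* if $|B(v,r(v))|>1/(100\beta)$.

**Lemma 4.** *If $\epsilon\ge1/(2\beta)$ and $\mathrm{Frag}(c,\beta)<\epsilon$, then $\sum_{v\ \mathrm{crowded}}p(v)\le\epsilon/2000$.*

*Proof.* Put a crowded vertex $v$ in group $j\ge1$ if
$$j/100<\beta|B(v,7r(v))|\le(j+1)/100.$$
By (1), the event $X_v\ge16r(v)$ requires $S$ to avoid $B(v,7r(v))$. So $q(v)\le e^{-30j}$, and (2) gives
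$$p(v)\le32\,r(v)e^{-15j}.\tag{3}$$

Scan each group in decreasing order of $r$. Keep a vertex $z$ as a *center* if $B(z,r(z))$ is disjoint from the balls of the earlier centers of its group. Every $v$ in the group can then be assigned to a center $z$ of that group with $r(z)\ge r(v)$ and $d(v,z)\le2r(z)$. Let $V_z$ be the set assigned to $z$.

A vertex lies in $B(z,3r(z))$ for at most $j$ centers $z$ of group $j$. Indeed, let $z^*$ have the largest radius among those centers. Their balls $B(z,r(z))$ are disjoint, have more than $1/(100\beta)$ vertices each, and all lie in $B(z^*,7r(z^*))$.

Let $B_z$ be a ball about $z$ of least cut size among those with radius in $[2r(z),3r(z)]$. It contains $V_z$. Integrating over the radius gives
$$r(z)\,c(B_z)\le\sum_{\substack{\{u,v\}\in E\\ \{u,v\}\cap B(z,3r(z))\neq\emptyset}}w_{uv}d(u,v).$$
Hence the sum of $r(z)c(B_z)$ over the centers of group $j$ is at most $2jc$.

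For a center $z$ in group $j$, set $a_z=4^{-j}r(z)$ and $y_z=2^{-j}|V_z|$. Then
$$\sum_za_zc(B_z)\le2c\sum_{j\ge1}j4^{-j}\le c.$$
Also $\beta|B_z|\le j/50$, so $y_z\le\epsilon$. If the lemma's conclusion failed, (3) would give
$$\sum_za_zy_z\ge\frac{e^{15}}{256}\sum_{v\ \mathrm{crowded}}p(v)>5\epsilon.$$
Knapsack rounding would then give a set $Z$ of centers with $\sum_{z\in Z}c(B_z)\le c$ and $\sum_{z\in Z}y_z\ge4\epsilon$.

Partition $V$ according to membership in the sets $B_z$, $z\in Z$. This partition has cut size at most $c$. Define
$$L=\sum_{\text{parts }A}\min\{|A|,\epsilon\}\,I[A\cap S_\beta=\emptyset].$$
If $z\in Z$ is in group $j$ and $v\in V_z$, then the part $A$ containing $v$ lies in $B_z$. The contribution of $A$ to $\mathbb EL$, per vertex, is
$$\min\{1,\epsilon/|A|\}(1-\beta)^{|A|}\ge e^{-4\beta|A|}\ge2^{-j}.$$
Here I used $\epsilon\ge1/(2\beta)$, $\min\{1,1/x\}\ge e^{-x}$, and $1-\beta\ge e^{-2\beta}$. So $\mu=\mathbb EL\ge4\epsilon$.

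The terms of $L$ are independent and lie in $[0,\epsilon]$. Chebyshev's inequality therefore gives $\Pr\{L<\epsilon\}\le\epsilon\mu/(\mu-\epsilon)^2\le4/9$. Thus $\mathrm{Frag}(c,\beta)\ge\epsilon$, a contradiction. □

The next lemma is a one-sided version of the coupling of Marton (1986).

**Lemma 5.** *Let $\mathcal D$ be a family of vertex sets with $\Pr\{S\in\mathcal D\}=q>0$. There is a random pair $(T,T^*)$ such that $T$ is distributed as $S_\beta$, $T^*\in\mathcal D$, and $\mathbb E|T\setminus T^*|\le\ln(1/q)$.*

*Proof.* Generate $T^*$ one vertex at a time, from the law of $S$ conditioned on $S\in\mathcal D$. Let $\rho_i$ be the conditional probability of including vertex $i$ given the earlier decisions. Using independent uniform variables $\xi_i\in[0,1]$, put $i\in T^*$ when $\xi_i\le\rho_i$, and $i\in T$ when $\xi_i\le\beta$.

Let $b=3000\beta$. The variational inequality for the relative entropy of Bernoulli variables gives
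$$\mathrm{KL}(\rho\,\|\,b)\ge-\rho-\ln(1-b+b/e)\ge-\rho+(1-1/e)b\ge\beta-\rho.$$
Since relative entropy is nonnegative, the chain rule yields
$$\mathbb E|T\setminus T^*|=\sum_i\mathbb E(\beta-\rho_i)_+\le\sum_i\mathbb E\,\mathrm{KL}(\rho_i\|b)=\ln(1/q).\qquad\square$$

*Proof of Lemma 2.* Let $g=\{v:f(v)\ne f'(v)\}$. Every edge cut by $g$ is cut by $f$ or $f'$, so $c(g)\le2c$.

Suppose the lemma fails. Let $\epsilon$ be the least possible value of $|g|$ that exceeds $\Phi(C_0c,\beta/C_0)$. Then
$$\Pr\{|g|\ge\epsilon\}>1/20,\qquad\mathrm{Frag}(2c,\beta)<\epsilon.$$
Moreover $\epsilon>1/(2\beta)$. Otherwise a possible value of $g$ of size $\epsilon$ would be missed by $S_\beta$ with probability at least $1/2$, contradicting the second inequality. I will construct a code on at least $\epsilon$ vertices.

**Step 1: few mistakes are crowded.** Let $d(u,v)=\Pr\{f(u)\ne f(v)\}$. This is a pseudometric, and $\sum w_{uv}d(u,v)=\mathbb Ec(f)\le c$.

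For a fixed set $T$, let $p_T(v)$ be the probability that $f(v)\ne f'(v)$ when the experiment uses $T$ in place of $S$. Thus
$$p_T(v)=1-\sum_{a=1}^k\mathbb E\big[\Pr\{f(v)=a\mid f|_T\}^2\big].$$
By Jensen's inequality, $p_T(v)$ does not increase when $T$ grows. Both $f$ and $f'$ have law $\pi$, so
$$|p_T(u)-p_T(v)|\le2d(u,v).\tag{4}$$

Since $p_T$ vanishes on $T$, the variables $X_v=p_S(v)$ satisfy (1). Their means are $p(v)=\Pr\{v\in g\}$. By Lemma 4, the expected number of crowded vertices in $g$ is at most $\epsilon/2000$.

**Step 2: amplifying uncertainty.** Construct a random subset $Y$ of $V_+=\{v:p(v)>0\}$, independently of $g$, as follows. The use of parity is in the spirit of Yao's XOR lemma (Yao, 1982).

1. Draw $\theta$ uniformly from $[0,1)$. Let $K(v)$ be the least number of the form $320e^{\theta+i}$, $i\in\mathbb Z$, that is at least $320/p(v)$. Vertices with the same value of $K$ form a *level*.
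2. For each level, draw $\mathrm{Poisson}(K)$ independent labelings from $\pi$. Split the level into *cells*, putting two vertices in the same cell if none of these labelings separates them.
3. For each cell, draw $\mathrm{Poisson}(K)$ fresh independent pairs $(f_i,\chi_i)$. Here $f_i\sim\pi$, and $\chi_i:\{1,\dots,k\}\to\{0,1\}$ is an independent, uniformly random map. On the cell, set $Y(v)=\sum_i\chi_i(f_i(v))\bmod2$.

Consider $u,v\in V_+$, and let $p_{\min}=\min\{p(u),p(v)\}$. By (4), they lie in different levels with probability at most
$$|\ln p(u)-\ln p(v)|\le2d(u,v)/p_{\min}.$$
If they share a level, each of the last two stages separates them with probability at most $Kd(u,v)$, where $K\le320e/p_{\min}$. Therefore
$$\Pr\{Y(u)\ne Y(v)\}\le(2+640e)\,d(u,v)/p_{\min}.$$

An edge cut by $Y\cap g$ is either cut by $g$, or lies inside $g$ and is cut by $Y$. It lies inside $g$ with probability at most $p_{\min}$. By independence,
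$$\mathbb E\,c(Y\cap g)\le2c+(2+640e)c\le2000c.\tag{5}$$

**Step 3: $Y$ is hard to predict.** Let $T$ be distributed as $S_\beta$, independently of $Y$. I claim that, if $v\in V_+$ is not crowded, every prediction of $Y(v)$ from $(T,Y|_T)$ is wrong with probability at least $0.49$.

Write $r=r(v)$, $q=q(v)$ and $K=K(v)$. By (2), $Kr\ge10/\sqrt q$. Apply Lemma 5 to $\mathcal D=\{A:p_A(v)\ge16r\}$, taking $(T,T^*)$ independent of the construction of $Y$. Let $Q$ be the cell of $v$.

The set $T$ meets $B(v,r)$ with probability at most $0.01$. Each vertex outside this ball belongs to $Q$ with probability at most $e^{-10/\sqrt q}$. Hence
$$\Pr\{T\cap Q\not\subseteq T^*\}\le0.01+\ln(1/q)\,e^{-10/\sqrt q}\le0.011.$$

Condition on $\theta$, the cells, $T$ and $T^*$, and suppose $T\cap Q\subseteq T^*$. Monotonicity gives $p_{T\cap Q}(v)\ge16r$. Give the predictor all the pairs drawn for the other cells. For $Q$, give it the number of pairs, the maps $\chi_i$, and the restrictions $f_i|_{T\cap Q}$. This information determines $Y|_T$.

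Given this information, the signs $(-1)^{\chi_i(f_i(v))}$ are independent. Let $b_i$ be their conditional means. Writing $b_i^2$ using two conditionally independent copies of $f_i$, and averaging over $\chi_i$, gives $\mathbb Eb_i^2=1-p_{T\cap Q}(v)$. The number of pairs is Poisson, so
$$\mathbb E\prod_ib_i^2=e^{-Kp_{T\cap Q}(v)}\le e^{-16Kr}\le e^{-160}.$$

The best prediction has conditional error $(1-|\prod_ib_i|)/2$. Its overall error is therefore at least $0.989(1-e^{-80})/2>0.49$, which proves the claim.

**Step 4: extracting a code.** By Step 1, (5) and Markov's inequality, $g$ has a possible value $U$ such that

- $|U|\ge\epsilon$;
- at most $|U|/20$ vertices of $U$ are crowded;
- $\mathbb E\,c(Y\cap U)\le2\cdot10^5c$.

Indeed, $|g|\ge\epsilon$ has probability greater than $1/20$. The event that $g$ has more than $\epsilon/20$ crowded vertices has probability at most $1/100$, and so does the failure of the third condition.

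By Step 3, every method of predicting $Y\cap U$ from its values on $T$ makes at least $0.465|U|$ mistakes in expectation. Also, $c(Y\cap U)\le C_0c$ with probability at least $0.99$.

Let $\mathcal C$ be an inclusion-maximal family of subsets of $U$, containing $\emptyset$ and $U$, with cut sizes at most $C_0c$ and pairwise distances at least $|U|/4$. Predict with a member of $\mathcal C$ that has the fewest mistakes on $T$.

Fix a target $y\subseteq U$ with $c(y)\le C_0c$. By maximality, some $h_0\in\mathcal C$ is within distance $|U|/4$ of $y$. Consider $h\in\mathcal C$ at distance at least $0.4|U|$ from $y$. Let $a$ count the vertices where $h$ is wrong and $h_0$ is right, and let $b$ count those where the reverse holds. Then $a-b\ge0.15|U|$ and $a+b\le|U|$.

The exponential Markov inequality bounds the probability that $h$ does at least as well as $h_0$ on $T$ by
$$\inf_{s\ge0}e^{\beta a(e^{-s}-1)+\beta b(e^s-1)}=e^{-\beta(\sqrt a-\sqrt b)^2}\le e^{-\beta|U|/100}.$$
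Comparing the resulting upper bound on the expected number of mistakes with the lower bound gives
$$0.465\le0.4+0.01+|\mathcal C|e^{-\beta|U|/100}.$$

Since $|\mathcal C|\ge2$, it follows that $|\mathcal C|^6\ge32|\mathcal C|\ge e^{\beta|U|/100}$. Thus $\mathrm{Code}(C_0c,\beta/600)\ge|U|\ge\epsilon$, contradicting the choice of $\epsilon$. □

## B. Proof of Lemma 3

I use the decomposition theorem of Klein et al. (1993) in the following form. If $G$ has no $K_t$ minor, then for all nonnegative weights $w$, every pseudometric $d$ on $V$, and every $\Delta>0$, there is a partition into parts of $d$-diameter at most $\Delta$ whose cut size is at most
$$\frac{Ct^3}{\Delta}\sum_{\{u,v\}\in E}w_{uv}d(u,v).\tag{6}$$
Their theorem is applied with edge lengths $d(u,v)$, whose shortest-path metric dominates $d$.

*Proof.* Take a nonempty $U$ and a family $\mathcal C$ attaining $\mathrm{Code}(c,\beta)$. Draw $f$ uniformly from $\mathcal C$, and put $d(u,v)=\Pr\{f(u)\ne f(v)\}$. Then $\sum w_{uv}d(u,v)\le c$. Let $\delta=1/64$, and define
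$$U'=\{v:\Pr\{v\in f\}>2\delta\},\qquad W=\{v\in U':|B(v,\delta)|<2/\beta\}.$$
For $v\in U'$, the ball $B(v,\delta)$ lies in $U$.

I first show that $|W|\ge|U|/32$. Choose a maximal set $N\subseteq U'\setminus W$ whose $\delta$-balls are disjoint. Then $|N|\le\beta|U|/2$, and each vertex of $U'\setminus W$ is within distance $2\delta$ of $N$. Reconstruct $f$ from $f|_N$ by copying the nearest label in $N$ on $U'\setminus W$, and predicting $0$ elsewhere. The expected number of mistakes is at most $2\delta|U|+|W|$.

If $|W|<|U|/32$, more than half of the codewords are reconstructed with fewer than $|U|/8$ mistakes. These codewords have distinct restrictions to $N$, so $|\mathcal C|<2^{|N|+1}$. This contradicts $|\mathcal C|\ge\max\{2,2^{2|N|}\}$.

It now suffices to find a partition of cut size $O(\gamma'c)$ that puts at least $|W|/4$ vertices in parts of size at most $4/\beta$. The set $S_{\beta/16}$ meets each such part with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ it then misses parts of total size at least $|W|/8\ge|U|/256$. There is one construction for each term of $\gamma'$.

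*First construction.* Draw $s=\lceil64\ln(2+\beta n)\rceil$ independent codewords and partition $V$ according to membership in them. The cut size is at most $sc$. The part containing $v\in W$ has expected size at most $2/\beta+ne^{-\delta s}\le3/\beta$. It therefore has size at most $4/\beta$ with probability at least $1/4$, and some outcome works.

*Second construction.* This follows Călinescu et al. (2005). Order $W$ randomly, and draw $\rho$ uniformly from $[0,\delta/2]$. Assign each vertex to the first member of $W$ within distance $\rho$. The unassigned vertices form one further part. Every vertex of $W$ lies in a part of size less than $2/\beta$.

For an edge $\{u,v\}$, fewer than $4/\beta$ members of $W$ are within distance $\delta/2$ of an endpoint. List them by distance to $\{u,v\}$. For the $i$th to be the first to capture an endpoint, and to capture only one, it must precede the first $i-1$ in the random order. In addition, $\rho$ must fall in an interval of length at most $d(u,v)$. So the edge is cut with probability at most
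$$\frac{2d(u,v)}{\delta}\sum_{i\le4/\beta}\frac1i.$$
Some outcome therefore has cut size $O(c\ln(2/\beta))$.

*Third construction.* Apply (6) with $\Delta=\delta$. The cut size is $O(t^3c)$, and the part containing $v\in W$ lies in $B(v,\delta)$. □

## C. Proof of Corollary 2

*Proof.* Let $\beta=m/(60000n)$ and $S=S_{3000\beta}$. As in Theorem 1, the learner can simulate $S$ except with probability $1/20$. Put $c'=Ct^3c$, for a sufficiently large $C$, and let $\epsilon=\mathrm{Frag}(c',\beta)+1/\beta$.

I first show that every pseudometric $d$ with $\sum w_{uv}d(u,v)\le c$ satisfies
$$\mathbb E\sum_v\min\{1,d(v,S)\}=O(\epsilon).\tag{7}$$
Apply Lemma 4 with $X_v=\min\{1,d(v,S)\}$. The crowded vertices contribute at most $\epsilon$.

Let $R(v)$ be the distance from $v$ to its $(\lfloor1/(100\beta)\rfloor+1)$th nearest vertex, counting $v$ itself. Truncate it at $1$, and set it to $1$ if there is no such vertex. Then $R$ is 1-Lipschitz. By (2), a vertex that is not crowded contributes at most $32R(v)$ to (7).

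Draw $\theta$ uniformly from $(0,1)$, and let $W_\theta=\{v:\theta<R(v)\le2\theta\}$. Then
$$\mathbb E|W_\theta|=\tfrac12\sum_vR(v),\qquad\mathbb E\,c(W_\theta)\le\tfrac32c.$$
Apply (6) with $\Delta=\theta$, keeping the weights only on edges inside $W_\theta$, and intersect the parts with $W_\theta$. The resulting pieces have size at most $1/(100\beta)$.

Let $x_\theta$ be the sum of the cut sizes of these pieces. For an edge $\{u,v\}$, the integral of $1/\theta$ over those $\theta$ with $u,v\in W_\theta$ is at most $\ln2$. Hence $\mathbb Ex_\theta\le c'$.

Any subfamily of pieces with total cut size at most $c'$ covers fewer than $2\epsilon$ vertices. This is because, with probability at least $1/2$, at least half of those vertices lie in pieces missed by $S_\beta$. Knapsack rounding, with all fractions equal to $\min\{1,c'/x_\theta\}$, now gives
$$|W_\theta|\le3\epsilon(1+x_\theta/c').$$
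(If $c=0$, then $x_\theta=0$ almost surely and $|W_\theta|<2\epsilon$ directly.) Taking expectations yields $\sum_vR(v)\le12\epsilon$, which proves (7).

To construct the learner, let
$$\mathcal K=\Big\{x\in[0,1]^E:\sum_ew_ex_e\le c\Big\}.$$
Given lengths $x\in\mathcal K$, each vertex follows a shortest path to $S$ and copies the label at its end. If there is no such path of length less than $1$, it guesses.

For $y\in\mathcal K$, let $L_{x,S}(y)$ be the total $y$-length of the paths used, plus the number of guesses. This is affine in $y$, with coefficients in $[0,n]$. If $y$ indicates the edges cut by the target, $L_{x,S}(y)$ bounds the number of mistakes. Applying (7) to the shortest-path metric of $x$, truncated at $1$, gives $\mathbb EL_{x,S}(x)=O(\epsilon)$.

Online projected gradient ascent has average regret $O(DG_0/\sqrt J)$ over $J$ affine functions, on a convex set of diameter $D$, when the gradients have norm at most $G_0$ (Zinkevich, 2003). Run it on $\mathcal K$. In round $i$, with current point $x_i$, draw a fresh unlabeled copy $S^{(i)}$ of $S$ and use the function $L_{x_i,S^{(i)}}$. After $J=O(n^6)$ rounds, every $y\in\mathcal K$ satisfies
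$$\frac1J\sum_iL_{x_i,S^{(i)}}(y)\le1+\frac1J\sum_iL_{x_i,S^{(i)}}(x_i).$$

Each $x_i$ is independent of $S^{(i)}$. Therefore, using a uniformly random $x_i$ on the actual labeled sample gives $O(\epsilon)$ expected mistakes for every target in $\mathcal H_c$. By Markov's inequality, the number of mistakes is $O(\epsilon)$ with probability at least $19/20$. Together with the simulation of $S$, this gives the stated probability.

Each round needs one shortest-path computation and one projection onto a box intersected with a halfspace, so the learner runs in polynomial time. □
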